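\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mN}{\mathsf N}
\newcommand{\mP}{\mathsf P}
\newcommand{\mB}{\mathsf B}

\begin{document}
\title{The Worst-Case Trade-off Between Capacity and False Positives in Conformal Distributed Remote Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the smallest false positive rate (FPR) that a sensor network can guarantee when its false negative rate (FNR) and its communication load must meet hard limits on every data sequence. The benchmark is a fixed choice of thresholds and fusion weights that, in hindsight, has FNR at most $\alpha$, FPR at most $p$ and load at most $C_0$. The online protocol may randomize, must meet the same $\alpha$, and has capacity $bC_0$. We prove that the best guarantee in terms of $p$ and $b$ equals the value $W(p,b)$ of an online scheduling problem on three machines. It is attained using feedback on the protocol's own FNR and FPR only. As $\alpha\to0$, it cannot be improved even by seeing the current labels before choosing the thresholds. We then evaluate $W$. With the same capacity as the benchmark, the guaranteed FPR is exactly $1/3$ when the benchmark has no false positives. As $p\to0$ and $b\to\infty$ at arbitrary relative rates, $W(p,b)\sim p\ln(1/p)+c_\star e^{-b}$, where the constant $c_\star$ is given by a one-dimensional variational problem.
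\end{abstract}

\section{Introduction}
A network of sensors often has to tell a server which labels, such as the pixels of a scene, belong to an object of interest. The server wants few missed labels and few false alarms, and it can receive only a limited number of bits. Under a known statistical model, the trade-off among these quantities is the subject of decentralized detection theory. This paper determines the trade-off when there is no model.

\subsection{Distributed Remote Inference}
Zhu \emph{et al.} \cite{zhu} posed the following design problem. Sensors threshold their local scores and send compressed masks to a server, which takes a weighted vote. The thresholds and weights are to be adapted online so as to minimize the long-term false positive rate (FPR), subject to long-term limits on the false negative rate (FNR) and on the communication load. The data are arbitrary.

Their protocol, communication-constrained distributed conformal risk control (CD-CRC), meets both limits asymptotically. Its FPR bound \cite[Theorem 4]{zhu} compares the server with the best sensor \emph{at the thresholds that the protocol itself selected}. The bound therefore says little when those thresholds are poor. It leaves open how small the FPR can be made, and how the answer depends on the capacity.

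\subsection{The Price of Assumption-Free Reliability}
Suppose that some fixed configuration, unknown to the server, would have had FNR at most $\alpha$, FPR at most $p$ and load at most $C_0$ over the whole horizon. We ask what FPR an online protocol can then guarantee if it must meet the FNR limit $\alpha$ and a capacity $C=bC_0$ on all data.

The obstacle is that an ambiguous label can be paid for in three ways. The server can risk a miss, accept a false alarm, or spend bits to resolve the ambiguity. The right choice depends on which budget will be scarce later. This is a scheduling problem in which the three budgets act as three machines. We show that it accounts for the entire asymptotic loss.

\subsection{Related Work}
\textit{Online Conformal Risk Control:} Long-term reliability on arbitrary sequences was established in \cite{gibbs,feldman} and extended to multiple predictors in \cite{gasparin,zhu}. Srinivas \cite{srinivas} characterizes the trade-off between the length of prediction intervals and a multiplicative relaxation of their miscoverage. Liu \cite{liu} determines the cost of hard coverage constraints for i.i.d.\ data. Yeh \emph{et al.} \cite{yeh} show that risk control is incompatible with sublinear regret against a benchmark that is safe only on average. They obtain sublinear regret against benchmarks that are safe in all but $o(T)$ of the $T$ rounds. We keep the benchmark that is safe only on average, and find the best guarantee against it.

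\textit{Learning with Long-term Constraints:} The impossibility of sublinear regret goes back to Mannor, Tsitsiklis and Yu \cite{mannor}. Bernstein, Mannor and Shimkin \cite{bms} treat the two error rates of a classifier and attain a relaxed target. Adversarial bandits with knapsacks \cite{immorlica,castiglioni,kesselheim} guarantee a fraction of the optimal reward. The closest results are those of Kesselheim and Singla \cite{kesselheim} and of Sarkar, Mukhopadhyay and Sinha \cite{sarkar}. The former use load-balancing potentials to show that $d$ costs can be kept within a factor $\Theta(\log d)$ of a benchmark. The latter obtain sublinear regret with a factor $\Theta(\log T)$ more resources. Both are tight up to constant factors. Our reduction accepts any scheduler and loses no factor, which is what makes exact values possible.

\textit{Scheduling and Approachability:} We use several known ideas. Exponential prices are standard in online load balancing \cite{aspnes}. The simplest of our hard instances is the restricted-assignment example of \cite{azar}. The ratio $3/2$ for fractional scheduling on two unrelated machines, which is the symmetric case of Lemma~\ref{lem:level}, also follows from the job-by-job rule of \cite{ckk}. Steering actual costs toward virtual targets comes from approachability \cite{blackwell}, particularly its response-based form \cite{bs}.

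\subsection{Contributions and Organization}
\begin{itemize}
\item We give a protocol that converts any online scheduler into a solution of the design problem, with no asymptotic loss. It never violates the FNR or capacity limit (Theorem~\ref{thm:ach}).
\item We prove a matching converse for the architecture and compression scheme of \cite{zhu}. The best FPR guarantee that depends only on $p$ and $b$ is therefore a scheduling value $W(p,b)$ (Theorem~\ref{thm:main}).
\item We construct explicit schedulers and matching hard instances (Theorem~\ref{thm:eval}). They give $W(0,b)=(2-b)/3$ near $b=1$, exact values of $W(0,b)$ at arbitrarily large capacities, and the law
\[
W(p,b)\sim p\ln(1/p)+c_\star e^{-b}\qquad(p\to0,\ b\to\infty).
\]
\item We show that both the logarithmic factor and an exponential floor are present at every fixed $\alpha\le0.1$ (Theorem~\ref{thm:fixed}).
\end{itemize}
Sec.~\ref{sec:model} defines the problem. Sec.~\ref{sec:sched} introduces the scheduling problem, and Sec.~\ref{sec:protocol} describes the protocol. Sec.~\ref{sec:theory} states the guarantees, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

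\section{System Model and Problem Definition}\label{sec:model}
\subsection{Setting}
We use the model of \cite{zhu}. At time $t=1,\dots,T$ there is a label vector $Y^t\in\{0,1\}^L$ containing both zeros and ones. Sensor $k\in\{1,\dots,K\}$ holds a score vector $S^t_k\in[0,1]^L$. A \emph{configuration} $a$ consists of local thresholds $\lambda_k$, weights $\beta_k\ge0$ summing to one, and a global threshold $\theta$. It produces the masks and the decision
\begin{equation}\label{eq:vote}
U^t_k=\mathbf 1\{S^t_k\ge\lambda_k\},\qquad V^t=\mathbf 1\Big\{\sum_k\beta_kU^t_k\ge\theta\Big\},
\end{equation}
entry by entry. Its FNR, FPR and communication load are
\[
N^t(a)=\frac{\sum_lY^t_l(1-V^t_l)}{\sum_lY^t_l},\qquad
P^t(a)=\frac{\sum_l(1-Y^t_l)V^t_l}{\sum_l(1-Y^t_l)},\qquad
B^t(a)=\sum_kB^t_k .
\]
Here $B^t_k\in[0,1]$ is the number of bits per label used to encode $U^t_k$, and the all-one mask costs nothing. The \emph{idle} configuration, whose thresholds are all zero, thus has $(N^t,P^t,B^t)=(0,1,0)$. A \emph{network} is a choice of $K$, $L$ and the code.

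Our upper bounds hold for every network. Our lower bounds use the code from the experiments in \cite{zhu}, which encodes blocks of ten labels separately. It spends no bits on an all-one block and ten bits on an all-zero block. For a mask that is constant on blocks, $B^t_k$ is therefore the fraction of zeros.

\subsection{Design Problem}
\subsubsection{Benchmark} Fix $\alpha\in(0,1)$, $p\in[0,1]$ and $C_0,b>0$, and let $C=bC_0$. A \emph{library} $\mathcal A$ is a set of $M<\infty$ configurations that includes the idle one. If the scores have finite precision, one library covers all rules of the form \eqref{eq:vote}. A data sequence is \emph{feasible} if some $a^*\in\mathcal A$, or some fixed mixture of configurations in $\mathcal A$, satisfies
\begin{equation}\label{eq:bench}
\frac1T\sum_{t=1}^T\big(N^t(a^*),P^t(a^*),B^t(a^*)\big)\le(\alpha,p,C_0).
\end{equation}
Inequalities between vectors are componentwise. The case $b=1$ is the design problem of \cite{zhu}, with the benchmark subject to the same limits as the protocol.

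\subsubsection{Protocols} A protocol knows $T$, $\mathcal A$ and the parameters above. At each time it selects a configuration $a^t$, possibly at random and possibly outside $\mathcal A$. It then observes only the three costs $(N^t,P^t,B^t)$ of $a^t$. As in \cite{zhu}, only the uplink masks count toward the load. A protocol is \emph{valid} if
\begin{equation}\label{eq:valid}
\frac1T\sum_{t=1}^TN^t\le\alpha\qquad\text{and}\qquad\frac1T\sum_{t=1}^TB^t\le C
\end{equation}
for every data sequence, feasible or not, and every outcome of its randomization.

\subsubsection{Minimax FPR} The quantity of interest is
\begin{equation}\label{eq:Phi}
\Phi_{\alpha,C_0}(p,b)=\sup_{\text{network},\,\mathcal A}\ \limsup_{T\to\infty}\ \inf_{\text{valid protocol}}\ \sup_{\text{feasible data}}\ \mathbb E\Big[\frac1T\sum_{t=1}^TP^t\Big].
\end{equation}
It is the smallest FPR that can be promised in every network, whenever a configuration satisfying \eqref{eq:bench} exists.

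\section{Online Fractional Scheduling}\label{sec:sched}
\subsection{The Scheduling Problem}
There are three machines, $\mN$, $\mP$ and $\mB$. A \emph{job} is a vector $J=(J_\mN,J_\mP,J_\mB)$ of positive sizes. Splitting it according to a probability vector $x$ adds $x_iJ_i$ to the load of machine $i$. A \emph{scheduler} splits each job as a deterministic function of that job and the earlier ones. A finite job sequence is \emph{$p$-admissible} if
\begin{enumerate}
\item it can be split offline with loads at most $(1,p,1)$, and
\item its $\mP$-sizes sum to at most $1$.
\end{enumerate}
The first condition represents the benchmark, and the second represents the idle configuration. Define
\begin{equation}\label{eq:W}
W(p,b)=\inf\{q:\text{some scheduler has loads at most $(1,q,b)$ on all $p$-admissible sequences}\}.
\end{equation}
Clearly $W\le1$, and $W$ is nondecreasing in $p$ and nonincreasing in $b$.

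\begin{lemma}\label{lem:compact}
The infimum in \eqref{eq:W} is attained. If $q<W(p,b)$, there are $\eta>0$ and a finite family of $p$-admissible sequences on which no scheduler keeps the loads within $(1,q,b+\eta)$.
\end{lemma}
\textit{Proof:} A scheduler is a point in a product of simplices indexed by the finite job sequences. This product is compact, and the loads on a given sequence are continuous functions on it. Both claims follow from the finite intersection property. \hfill$\square$

In hard instances, a size written as $\infty$ stands for a large number $\Lambda$. A scheduler with bounded loads places a fraction $O(1/\Lambda)$ of such a job on that machine. We omit these terms, since $\Lambda\to\infty$ at the end of each argument with the other parameters fixed.

For example, the job $(1,\frac13,1)$ may be followed by either $(1,\frac23,\infty)$ or $(\infty,\frac23,1)$. Both sequences are $0$-admissible. If a fraction $y$ of the first job goes to $\mP$, then one of the other machines receives load at least $(1-y)/2$. When $b=1$, the corresponding second job raises the load of $\mP$ to at least $\frac y3+\frac23\cdot\frac{1-y}2=\frac13$.

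\subsection{Level Update for Two Machines}
We first schedule on two machines, a \emph{main} machine and $\mB$. Regard a job with sizes $(J_0,J_\mB)$ as material of mass $J_\mB$ and ratio $s=J_0/J_\mB$. The scheduler keeps a continuum of \emph{tokens} of total mass one. Each token has a \emph{level}, initially equal to a parameter $\epsilon>0$.

The \emph{level rule} repeats the following step as long as part of the job remains and the lowest level $r$ is below $s$. Match as much of the job as possible, mass for mass, with tokens at level $r$, and raise these tokens to level $s$. Send a fraction $r/s$ of the matched part to the main machine and the rest to $\mB$. Any part left unmatched at the end goes to the main machine. There are finitely many distinct levels at all times, so the procedure terminates.

The performance of this rule is governed by the function
\begin{equation}\label{eq:H}
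H(z)=\sup\Big\{\sum_{i=1}^n\Big(1-\frac{s_{i-1}}{s_i}-s_i\Big):\ n\ge0,\ z=s_0<s_1<\dots<s_n\Big\},\qquad z>0 .
\end{equation}
We call $(s_i)$ a \emph{chain}, and write $S=s_1+\dots+s_n$.

\begin{lemma}\label{lem:H}
(i) The supremum in \eqref{eq:H} is attained, and $H(z)=\max\{1-2\sqrt z,0\}$ for $z\ge1/8$.

(ii) The function $H(z)+\ln z$ is nondecreasing, and
\begin{equation}\label{eq:cstar}
c_\star:=\lim_{z\downarrow0}z\,e^{2+H(z)}\in(0.429,\infty).
\end{equation}

(iii) For $z<1/4$, every maximizing chain has $n\ge1$ and $z/s_1=S$. Moreover, $S\to1$ as $z\to0$.
\end{lemma}
\textit{Proof:} See Appendix~\ref{app:H}.

A numerical evaluation, which is not used in any proof, gives $c_\star\approx0.45$.

\begin{lemma}\label{lem:level}
Suppose that the jobs can be split offline with loads at most $A$ on the main machine and $1$ on $\mB$. Then the level rule has load at most $A+\epsilon$ on the main machine, and at most $1+\mu A+H(\mu\epsilon)$ on $\mB$ for every $\mu>0$.
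\end{lemma}
\textit{Proof:} See Appendix~\ref{app:sched}.

\subsection{Adding the Third Machine}
When $p=0$, we apply the level rule with $\mN$ as the main machine. When $p>0$, we merge $\mN$ and $\mP$ into one main machine, using an exchange rate that grows exponentially with the load of $\mP$.

\begin{lemma}\label{lem:three}
Let $0<p\le\gamma\le1$ and $\epsilon,\mu>0$. There is a scheduler whose loads on every $p$-admissible sequence are at most
\begin{equation}\label{eq:three}
\Big(1+\epsilon+2p,\quad p\ln\frac\gamma p+\frac{p(1+\epsilon+2p)}\gamma,\quad 1+\mu(1+\gamma)+H(\mu\epsilon)\Big).
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix~\ref{app:sched}.

It remains to remove the excess load on $\mN$. Suppose that a scheduler guarantees loads at most $(\ell_\mN,\ell_\mP,\ell_\mB)$, with $\ell_\mN\ge1$. Follow it on a fraction $1/\ell_\mN$ of each job, and send the rest to $\mP$. Since the $\mP$-sizes sum to at most one, this gives
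\begin{equation}\label{eq:thin}
W(p,\ell_\mB/\ell_\mN)\le1-1/\ell_\mN+\ell_\mP .
\end{equation}

\section{Risk Control by Virtual Scheduling}\label{sec:protocol}
The server cannot run a scheduler directly, since it never sees the costs of the configurations it did not select. The \emph{virtual scheduling} (VS) protocol instead builds a job after each round, and steers its actual costs toward the scheduler's loads. It uses the normalized costs
\[
c^t(a)=\big(N^t(a)/\alpha,\ P^t(a),\ B^t(a)/C_0\big)\in[0,G]^3,\qquad G=\max\{1/\alpha,K/C_0\}.
\]
Its parameters are an integer $m$ and a probability $\xi$. We write $T'=(1-\xi/2)T$.

\subsection{Price Update}
Each round produces a recorded cost $c^t$ and a virtual cost $\hat c^t$. For $i\in\{\mN,\mP,\mB\}$, set
\begin{equation}\label{eq:price}
w^t_i\propto\exp\Big(\frac{\sqrt{8\ln3}}{4Gm\sqrt T}\sum_{s<t}(c^s_i-\hat c^s_i)\Big),\qquad u^t_i=\frac{\lceil mw^t_i\rceil}m,
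\end{equation}
where the entries of $w^t$ sum to one. The entries of $mu^t$ lie in $\{1,\dots,m\}$ and sum to $m$, $m+1$ or $m+2$. Hence the \emph{price vector} $u^t$ takes at most $3m^2$ values.

\subsection{Configuration Update}
The server keeps a separate copy of the bandit algorithm Exp3.P \cite{auer} on $\mathcal A$ for each price vector. The copy indexed by $u^t$ selects $a^t$. It then receives the priced cost $f^t=\langle u^t,c^t(a^t)\rangle$, divided by $3G$, as its loss.

\subsection{Virtual Cost Update}
If $f^t>0$, the server gives the scheduler the job $J^t$ below, receives a split $x^t$, and sets
\begin{equation}\label{eq:job}
J^t_i=\frac{f^t}{u^t_iT'},\qquad\hat c^t_i=T'x^t_iJ^t_i .
\end{equation}
Every split of this job satisfies $\langle u^t,\hat c^t\rangle=f^t$. The actual and virtual costs thus have the same price, which allows \eqref{eq:price} to keep the actual totals from running ahead. Using one learner per price vector ensures that the jobs form an admissible sequence.

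\begin{algorithm}[t]
\caption{VS protocol}\label{alg:vs}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE If $\sum_{s<t}N^s>\alpha T-1$ or $\sum_{s<t}B^s>CT-K$, stop and stay idle in all remaining rounds
\STATE Compute $u^t$ by \eqref{eq:price}, and initialize $c^t=\hat c^t=0$ and $f^t=0$
\STATE With probability $\xi$, stay idle and go to the next round
\STATE Select $a^t$ with the learner indexed by $u^t$, set $c^t=c^t(a^t)$ and $f^t=\langle u^t,c^t\rangle$, and update that learner
\STATE If $f^t>0$, compute $\hat c^t$ by \eqref{eq:job}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Long-term Constraints and FPR Guarantee}
\begin{theorem}\label{thm:ach}
The VS protocol in Algorithm~\ref{alg:vs} is valid. Suppose that its scheduler has loads at most $(1,q,b)$, with $q\le1$, on all $p$-admissible sequences. Then, for suitable $m$ and $\xi$, on every feasible data sequence and with probability at least $1-1/T$,
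\[
\frac1T\sum_{t=1}^TP^t\le q+O\Big(\Big(\frac{M\ln(MT)}T\Big)^{1/8}\Big).
\]
The implied constant depends only on $G$ and $b$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:ach}.

\subsection{Converse}
Conversely, a finite family $\Omega$ of job sequences can be simulated by a sensor network. A \emph{node} $v$ is a nonempty prefix of a sequence in $\Omega$, and $J_v$ denotes its last job.

\begin{lemma}\label{lem:embed}
Let $C_0>\alpha$, and let $\Omega$ be a finite family of $p$-admissible sequences. Suppose that the nodes have durations $\tau_v\ge J_{v,\mP}$ that sum to at most $1$ along each sequence and satisfy
\begin{equation}\label{eq:embed}
\alpha J_{v,\mN}<\min\Big\{\frac{2\tau_v}9,\ \frac{(C_0-\alpha)J_{v,\mB}}2\Big\}.
\end{equation}
Then some scheduler has loads at most $\big(1,\Phi_{\alpha,C_0}(p,b),C/(C_0-\alpha)\big)$ on all of $\Omega$.
\end{lemma}
\textit{Proof:} See Appendix~\ref{app:embed}.

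\begin{theorem}\label{thm:main}
For all $p\in[0,1]$ and $b,C_0>0$,
\[
\sup_{\alpha\in(0,1)}\Phi_{\alpha,C_0}(p,b)=\lim_{\alpha\downarrow0}\Phi_{\alpha,C_0}(p,b)=W(p,b).
\]
The same holds if protocols may see all scores and labels up to and including time $t$ before selecting $a^t$, and need to satisfy \eqref{eq:valid} only in expectation.
\end{theorem}
\textit{Proof:} Theorem~\ref{thm:ach} with an optimal scheduler gives $\Phi_{\alpha,C_0}\le W$ for every $\alpha$. Now let $q<W(p,b)$, take the family and the number $\eta$ from Lemma~\ref{lem:compact}, and set $\tau_v=J_{v,\mP}$. For all small $\alpha$, condition \eqref{eq:embed} holds and $C/(C_0-\alpha)\le b+\eta$. Lemma~\ref{lem:embed} then forces $\Phi_{\alpha,C_0}(p,b)>q$. The proof of that lemma applies unchanged to the larger class of protocols. \hfill$\square$

Richer feedback, such as the local FPRs used by CD-CRC, therefore cannot improve this guarantee.

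\subsection{The Trade-off Between Capacity and FPR}
We use the convention $p\ln(1/p)=0$ at $p=0$.

\begin{theorem}\label{thm:eval}
(a) For $5/6\le b\le6/5$, we have $W(0,b)=(2-b)/3$. Also, $\frac13\le W(p,1)\le\frac13+O(\sqrt p)$.

(b) For every $z\in(0,1/4)$ and every maximizing chain in \eqref{eq:H}, with sum $S$,
\[
W\Big(0,\ \frac{S\,(1+S+H(z))}{S+z}\Big)=\frac z{S+z}.
\]

(c) As $p\to0$ and $b\to\infty$, at arbitrary relative rates and with $p=0$ allowed,
\begin{equation}\label{eq:law}
W(p,b)=(1+o(1))\Big(p\ln\frac1p+c_\star e^{-b}\Big).
\end{equation}
All the upper bounds are attained by the schedulers of Sec.~\ref{sec:sched}.
\end{theorem}
\textit{Proof:} See Appendices~\ref{app:exact} and~\ref{app:law}.

By part (a), when the protocol and the benchmark share the same limits, a benchmark without false positives supports a guarantee of $1/3$ and no better. Part (c) separates two sources of loss. The first term comes from meeting the FNR limit exactly, and it remains at any capacity. The second comes from the channel, and each additional $C_0$ units of capacity divide it by $e$. For small $p$, a capacity of $C_0\ln(1/p)$ is thus asymptotically as good as an unlimited one.

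\subsection{Fixed FNR Target}
Theorem~\ref{thm:main} is exact in the limit of small $\alpha$. Both sources of loss are already present at ordinary targets.

\begin{theorem}\label{thm:fixed}
Let $\alpha\le1/10$ and $C_0>2\alpha$. Then
\begin{align}
\Phi_{\alpha,C_0}(p,b)&\ge\tfrac1{41}\,e^{-C/(C_0-\alpha)}&&\text{for all $p$ and $b$},\label{eq:f1}\\
\Phi_{\alpha,C_0}(p,b)&\ge p\big(\ln\tfrac1p-\ln\ln\tfrac1p-10\big)&&\text{for $0<p\le1/64$ and all $b$},\label{eq:f2}\\
\Phi_{\alpha,C_0}(p,b)&\le p\big(\ln\tfrac1p+4\big)+6e^{-C/C_0}&&\text{for $p\le1/4$ and $b\ge3$}.\label{eq:f3}
\end{align}
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:fixed}.

\section{Conclusions}\label{sec:concl}
Measured against the best fixed configuration, the worst-case design problem of \cite{zhu} has the same value as an online scheduling problem on three machines. For a benchmark without false positives, this value is $1/3$ at equal capacity. For a good benchmark and ample capacity, it follows the law \eqref{eq:law}.

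Some questions remain open. We have not evaluated $W$ at every $(p,b)$, and at a fixed $\alpha$ the minimax FPR may be smaller than $W$. The protocol needs a finite library, the horizon, and the design levels $p$ and $C_0$. Its convergence rate has not been optimized and depends polynomially on the library size. Finally, the converse concerns the architecture \eqref{eq:vote} with the code of \cite{zhu}, and does not cover protocols that redesign the encoders.

\appendix
\subsection{Proof of Lemma~\ref{lem:H}}\label{app:H}
For numbers $0<\sigma_1<\dots<\sigma_n$, write
\[
\Gamma=\sum_{i=2}^n(1-\sigma_{i-1}/\sigma_i).
\]
Given $\sigma_1\le1/2$, define the \emph{standard sequence} as follows. Let $n$ be the largest integer with $n(n+1)\le1/\sigma_1$, and let $\sigma_2,\dots,\sigma_n$ be the numbers $1/(k(k+1))$ for $k=n-1,\dots,1$. Then $\sum_i\sigma_i<1$, $\sigma_n\le1/2$ and $n\le\sigma_1^{-1/2}$. Moreover,
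\begin{equation}\label{eq:std}
1+\Gamma\ge1+\sum_{k=1}^{n-1}\frac2{k+2}=2\sum_{k=1}^{n+1}\frac1k-2\ge2\ln(n+2)-2\ge\ln\frac1{\sigma_1}-2 .
\end{equation}

(i) Since $1-x\le\ln(1/x)$, a chain with $n\ge1$ has value at most $\ln(s_n/z)-s_n-(n-1)z$. Chains of nonnegative value therefore have bounded $n$ and $s_n$. If repeated entries are allowed, a maximizer exists by compactness. It has no repeated entry, because deleting one increases the value.

Each term of \eqref{eq:H} is at most $1-2\sqrt{s_{i-1}}$, so $H(z)=0$ for $z\ge1/4$. For $z<1/4$, the choice $n=1$, $s_1=\sqrt z$ gives $H(z)\ge1-2\sqrt z>0$. We prove the reverse inequality on $[1/8,1/4)$ by induction on the length of the chain. It is immediate if $s_1\ge1/4$. Otherwise, put $r=\sqrt{s_1}$ and $t=1-2r$. By induction, the value is at most
\[
1-z/r^2-r^2+t=1-2\sqrt z-(\sqrt z/r-r)^2+t .
\]
The convex function $\sqrt z/r-r$ lies above its tangent at $r=1/2$, which equals $(2\sqrt z-\frac12)+(2\sqrt z+\frac12)t$. Both summands are nonnegative, so the inequality $(x+y)^2\ge4xy$ gives $(\sqrt z/r-r)^2\ge(16z-1)t\ge t$.

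(ii) Let $z'<z$ and take a chain starting at $z'$. If a step goes from $s\le z$ to $s'>z$, then $1-s/s'\le(1-s/z)+(1-z/s')$. The steps below $z$, including the one from $s$ to $z$, contribute at most $\ln(z/z')$. The rest form a chain starting at $z$. Thus $H(z')\le H(z)+\ln(z/z')$, and the limit in \eqref{eq:cstar} exists and is finite.

The standard sequence with $\sigma_1=z$ is a chain starting at $z$, of value at least $\Gamma-1$. By the harmonic sum in \eqref{eq:std}, $H(z)\ge\ln(1/z)+2\gamma_{\rm E}-4-o(1)$, where $\gamma_{\rm E}$ is Euler's constant. Hence $c_\star\ge e^{2\gamma_{\rm E}-2}>0.429$.

(iii) We have $n\ge1$ because $H(z)>0$. Multiplying $s_1,\dots,s_n$ by a number $c$ near $1$ changes only the terms $-z/(cs_1)-cS$. Stationarity at $c=1$ gives $z/s_1=S$. Multiplying the whole chain, including $s_0$, by any $c>0$ gives
\[
(1-c)S\le H(cz)-H(z).
\]
By (ii), the right side tends to $-\ln c$ as $z\to0$. Letting $c\uparrow1$ and $c\downarrow1$ shows that $S\to1$. \hfill$\square$

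\subsection{Proofs of Lemmas~\ref{lem:level} and~\ref{lem:three}}\label{app:sched}
\textit{Lemma~\ref{lem:level}.} Consider a token whose successive levels are $\epsilon=s_0<\dots<s_n$. Per unit mass, the material matched with it contributes $\sum_{i=0}^{n-1}s_i$ to the main load and $\sum_{i=1}^n(1-s_{i-1}/s_i)$ to the load of $\mB$. Say that the token \emph{holds} the material that raised it last.

Let $\nu\le1$ be the mass of the tokens that were ever raised. Let $Q$ be the total size, on the main machine, of all material that is not held at the end. The main load then equals $Q+\nu\epsilon$.

Let $r$ be the final lowest level. The lowest level never decreases. Hence all material that is not held has ratio at most $r$, while held material has ratio at least $r$. Comparing with the offline split gives
\[
Q+\nu r=\sum_{\text{jobs}}\min\{J_0,rJ_\mB\}\le A+r .
\]
If $\nu=1$, then $Q\le A$. If $\nu<1$, then $r=\epsilon$ and no token was raised twice. In both cases the main load is at most $A+\epsilon$, and the integral of $\sum_{i=1}^{n-1}s_i$ over the tokens is at most $A$.

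The last raise of a token contributes at most $1$ to $\mB$. By \eqref{eq:H} applied to the chain $\mu s_0<\dots<\mu s_{n-1}$, its earlier raises contribute at most $H(\mu\epsilon)+\mu\sum_{i=1}^{n-1}s_i$. Integrating over the tokens finishes the proof. \hfill$\square$

\textit{Lemma~\ref{lem:three}.} Let $y_0=p\ln(\gamma/p)$. Define $\psi(y)=pe^{y/p}$ for $y\le y_0$, and continue $\psi$ linearly with slope $\gamma/p$. Then $\psi$ is convex, $\psi'\le\gamma/p$, the derivative $\psi'$ is $(\gamma/p^2)$-Lipschitz, and
\[
\psi(y)-p\psi'(y)=(\gamma/p)\max\{y-y_0,0\}.
\]
Cut each job into equal pieces of $\mP$-size at most $p^2$, and process them in turn. Suppose a piece $J$ arrives when the load of $\mP$ is $y$. Pass it to the level rule with main size
\[
J_0=\min\{J_\mN,\ \psi'(y+p^2)J_\mP\}.
\]
Send its main share to $\mN$ or $\mP$, whichever attains this minimum.

Let $X$ and $Y$ be the final loads of $\mN$ and $\mP$. Merging the $\mN$ and $\mP$ shares of the offline split shows that Lemma~\ref{lem:level} applies with
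\[
A=1+p\psi'(Y+p^2)\le\min\{1+\gamma,\ 1+p\psi'(Y)+p\}.
\]
This gives the bound for $\mB$. By convexity, the main load is at least $X+\psi(Y)-\psi(0)$. It is at most $A+\epsilon$, and $\psi(0)=p$. Therefore
\[
X+(\gamma/p)\max\{Y-y_0,0\}\le1+\epsilon+2p,
\]
which gives the other two bounds. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Each round adds at most $1$ to the cumulative FNR and at most $K$ to the cumulative load. Line 2 of Algorithm~\ref{alg:vs} therefore ensures validity. For the FPR bound we use two published results.
\begin{itemize}
\item With $M$ arms, horizon $T$ and adaptively chosen losses in $[0,1]$, Exp3.P tuned for confidence $\zeta$ has regret at most $5.15\sqrt{MT\ln(M/\zeta)}$ with probability at least $1-\zeta$ \cite[Ch.~3]{bubeck}. Padding with zero losses extends this to a learner that is called a random number of times, at most $T$.
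\item With three experts and gains in an interval of length $\Delta$, exponential weights with step $\sqrt{8\ln3}/(\Delta\sqrt T)$ has regret at most $\Delta\sqrt{T\ln(3)/2}$ at every time up to $T$ \cite[Theorem 2.2]{cbl}.
\end{itemize}
Set $\zeta=1/(7m^2MT)$ and
\[
R=20G\sqrt{MT\ln(M/\zeta)},\qquad E=\frac{(2+b)T}m+3Gm\sqrt T,\qquad
\xi=\max\Big\{\frac{6m^3R}T,\ \frac{2(E+G)}{T\min\{1,b\}}\Big\}.
\]
We may assume that $T\ge M\ln(MT)$, since otherwise the claim is trivial. With $m=\lceil(T/(M\ln(MT)))^{1/8}\rceil$, the number $\xi$ has the order stated in the theorem. If $\xi\ge1$, staying idle throughout suffices, so assume that $\xi<1$. We show that the FPR is at most $q+2\xi$.

\textit{Step 1: Regret at each price.} Let $\tau\le T$ be the number of rounds completed before line 2 stops the protocol. Let $\mathcal T_u=\{t\le\tau:u^t=u\}$ and $F_u=\sum_{t\in\mathcal T_u}f^t$. Whether $t\in\mathcal T_u$ is decided before the coin in line 4 is tossed.

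For each $u$ and $a$, Azuma's inequality applies to the sum of $\langle u,c^t(a)\rangle$ over the rounds of $\mathcal T_u$ that line 4 does not skip. With probability at least $1-\zeta$, this sum exceeds $(1-\xi)\sum_{t\in\mathcal T_u}\langle u,c^t(a)\rangle$ by at most $3G\sqrt{2T\ln(1/\zeta)}$. Similarly, with probability at least $1-\zeta$, line 4 skips at most $\xi T+R$ rounds. Combine these events with the Exp3.P bounds, for a total of at most $7m^2M$ events. With probability at least $1-1/T$ they all hold, and then
\begin{equation}\label{eq:regret}
F_u\le(1-\xi)\Big\langle u,\sum_{t\in\mathcal T_u}c^t(a)\Big\rangle+R\qquad\text{for all $u$ and all }a\in\mathcal A .
\end{equation}
By averaging, \eqref{eq:regret} also holds for mixtures. We work on this event.

\textit{Step 2: The virtual jobs are admissible.} Define
\[
v_u=(1-\xi)\sum_{t\in\mathcal T_u}c^t(a^*)+(R/u_\mN,0,0),
\]
so that $F_u\le\langle u,v_u\rangle$. Offline, split every job created at price $u$ in the proportions $u_iv_{u,i}/\langle u,v_u\rangle$. By \eqref{eq:job}, these jobs put load $F_uv_{u,i}/(T'\langle u,v_u\rangle)\le v_{u,i}/T'$ on machine $i$. There are at most $3m^2$ price vectors, and their entries are at least $1/m$. By \eqref{eq:bench}, the total offline loads are at most
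\[
\frac{(1-\xi)T\,(1,p,1)+(3m^3R,0,0)}{T'}\le(1,p,1).
\]
Next, apply \eqref{eq:regret} to the idle configuration. It gives $F_u/u_\mP\le(1-\xi)|\mathcal T_u|+mR$. The $\mP$-sizes thus sum to at most $((1-\xi)T+3m^3R)/T'\le1$. The jobs are $p$-admissible, and so
\begin{equation}\label{eq:virtual}
\sum_{t\le\tau}\hat c^t\le T'(1,q,b).
\end{equation}

\textit{Step 3: The actual costs follow the virtual costs.} We have $u^t_i-1/m\le w^t_i\le u^t_i$ and $\langle u^t,c^t\rangle=\langle u^t,\hat c^t\rangle$. Hence $\langle w^t,c^t-\hat c^t\rangle\le\|\hat c^t\|_1/m$. The entries of $c^t-\hat c^t$ lie in $[-3Gm,G]$. The exponential weights bound with $\Delta=4Gm$, together with \eqref{eq:virtual}, gives
\[
\sum_{t\le\tau}(c^t_i-\hat c^t_i)\le\frac1m\sum_{t\le\tau}\|\hat c^t\|_1+3Gm\sqrt T\le E\qquad\text{for each }i .
\]
By the choice of $\xi$, it follows that $\sum_{t\le\tau}c^t_\mN\le T-G$ and $\sum_{t\le\tau}c^t_\mB\le bT-G$. The condition in line 2 is therefore false after round $\tau$, which means that $\tau=T$. Finally, each skipped round has FPR one, so
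\[
\sum_{t=1}^TP^t\le qT+E+\xi T+R\le(q+2\xi)T .
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
Write $C_1=C_0-\alpha$ and fix $\rho\in(0,1)$. For each node $v$, choose rational numbers $(g_v,\pi_v,h_v)$ between $\rho$ and $1$ times
\[
\big(\alpha J_{v,\mN},\ J_{v,\mP},\ C_1J_{v,\mB}\big)/\tau_v ,
\]
with $g_v<\min\{2/9,h_v/2\}$. This is possible by \eqref{eq:embed}. Let $k_v=\max\{2,\lceil3h_v\rceil\}$, so that $g_v<h_v/k_v\le1/3$. Choose a rational $\nu\in(0,(1-\rho)C_0)$ with $\nu+g_v\le h_v/k_v$ for all $v$. Choose $L$ so that all the sets below can be unions of code blocks.

\textit{Masks.} The label vector is the same in all rounds, and its zeros form a set $\mathcal Z$ of size $\nu L$. For a node $v$, let $\mathcal F$ be a fraction $\pi_v$ of $\mathcal Z$. Let $\mathcal G$ be a fraction $g_v$ of the positive labels, divided into equal parts $\mathcal G_1,\dots,\mathcal G_{k_v}$. We define masks by their zero sets:
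\[
\text{$\mN$-mask: }\mathcal Z\cup\mathcal G,\qquad
\text{$\mP$-mask: }\mathcal Z\setminus\mathcal F,\qquad
\text{$j$th $\mB$-mask: }\mathcal Z\cup(\mathcal G\setminus\mathcal G_j)\cup\mathcal D_j .
\]
The set $\mathcal D_j$ lies outside $\mathcal Z\cup\mathcal G$ and pads the zero set to size $Lh_v/k_v$. We take $\mathcal D_1$ and $\mathcal D_2$ disjoint. These choices are possible because $|\mathcal Z\cup\mathcal G|\le Lh_v/k_v\le L/3$. The common zeros of the $\mB$-masks are exactly $\mathcal Z$.

A sensor \emph{holds} a mask if its scores are $1/4$ on the zeros of the mask and $3/4$ elsewhere. Whatever its threshold, it then sends either that mask or a constant one.

\textit{Sensors and library.} Each $\omega\in\Omega$ has its own sensors: a lead sensor of weight $1$ and, for each node $v$ of $\omega$, a group of $k_v$ sensors of weight $1/k_v$. The configuration $a_\omega$ gives these sensors threshold $1/2$, and gives all others threshold and weight zero. It outputs $0$ on a label exactly when the sensors reporting $0$ have total weight at least $1$. After the weights are normalized, this is a rule of the form \eqref{eq:vote}. The library consists of the $a_\omega$ and the idle configuration.

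\textit{Data.} The data for a sequence in $\Omega$ have one phase for each of its nodes $v$, in order, of length $T_v=\lfloor\rho\tau_vT\rfloor$. Fix an admissible offline split of each sequence in $\Omega$. For \emph{every} $\omega$ that has $v$ as a prefix, divide phase $v$ into $\mN$-, $\mP$- and $\mB$-rounds in the proportions in which $\omega$ splits $J_v$. Round the last two counts down.

In the $\mN$- and $\mP$-rounds of $\omega$, its lead sensor holds the corresponding mask. In its $\mB$-rounds, its group for $v$ holds the $k_v$ different $\mB$-masks. After the last phase, all lead sensors hold the true label vector. In all other cases, sensors hold the all-one mask. The data up to the end of phase $v$ thus depend only on $v$.

The costs of $a_\omega$ in its three kinds of rounds are at most $(g_v,0,\nu+g_v)$, $(0,\pi_v,\nu)$ and $(0,0,h_v)$. After the last phase they are $(0,0,\nu)$. Its totals on the data for $\omega$ are therefore at most
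\[
\big(\rho\alpha T+O(1),\ \ pT,\ \ (\rho C_0+\nu)T+O(1)\big).
\]
These data are feasible for large $T$.

\textit{Every configuration pays for the job.} Consider a round of phase $v$ and any configuration. Suppose that exactly $j$ distinct $\mB$-masks are sent, so that $B^t\ge jh_v/k_v$. Consider the union of $\mathcal F$ and the $k_v-j$ parts $\mathcal G_i$ whose $\mB$-masks are not sent. Every transmitted mask is constant on this union, and hence so is the vote. Therefore either $P^t\ge\pi_v$ or $N^t\ge(1-j/k_v)g_v$. In both cases,
\begin{equation}\label{eq:pay}
N^t/g_v+P^t/\pi_v+B^t/h_v\ge1 .
\end{equation}

\textit{The scheduler.} For large $T$, there is a valid protocol whose expected FPR is at most $\Phi_{\alpha,C_0}(p,b)+1-\rho$ on all feasible data. Its expected average of $(N^t/g_v,P^t/\pi_v,B^t/h_v)$ over phase $v$ depends only on $v$. By \eqref{eq:pay}, this vector dominates a probability vector, which we take as the split of $J_v$. For large $T$ we have $T_v\ge\rho^2\tau_vT$, so
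\[
T_v\,(g_v,\pi_v,h_v)\ge\rho^3T\,(\alpha J_{v,\mN},J_{v,\mP},C_1J_{v,\mB}).
\]
Summing over the phases, the loads on every sequence in $\Omega$ are at most $\rho^{-3}\big(1,\Phi_{\alpha,C_0}(p,b)+1-\rho,C/C_1\big)$. Let $\rho\uparrow1$ along a subsequence on which the finitely many splits converge.

The argument used \eqref{eq:valid} only in expectation. It also allowed the configuration to depend on all past and current data. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eval}(a) and (b)}\label{app:exact}
All our hard instances use one identity. For $0<\sigma_1<\dots<\sigma_n$, put
\[
\bar\sigma_i=1-\sum_{j<i}\sigma_j,\qquad d_i=\frac1{\sigma_i}-\frac1{\sigma_{i+1}}>0,
\]
where $1/\sigma_{n+1}=0$. Then $\sum_{i\ge j}d_i=1/\sigma_j$ and $\sum_id_i\sigma_i=1+\Gamma$. For any numbers $x_1,\dots,x_n$,
\begin{equation}\label{eq:abel}
\sum_{j=1}^n(1-x_j)=1+\Gamma-\sum_{i=1}^nd_i\,e_i(x),\qquad e_i(x):=\sum_{j\le i}\sigma_jx_j+\bar\sigma_i-1 .
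\end{equation}
To see this, multiply the equation $\sum_{j\le i}\sigma_j(1-x_j)=\sigma_i-e_i(x)$ by $d_i$ and sum over $i$.

Each instance has jobs $1,\dots,n$, and a sequence may finish after job $i$ with one further job, called \emph{ending $i$}. Some instances also have a \emph{$\mB$-ending}, which may follow job $n$. We write $x_j$ and $y_j$ for the fractions of job $j$ sent to $\mN$ and $\mP$. We write $y'_i$ and $y''$ for the fractions of ending $i$ and of the $\mB$-ending sent to $\mP$.

\begin{lemma}\label{lem:tree}
If $\sum_i\sigma_i=1$, then $W(0,b)\ge(2+\Gamma-b)/(2+\Gamma+1/\sigma_1)$.
\end{lemma}
\textit{Proof:} Let the sizes on $(\mN,\mB)$ be $(\sigma_j,1)$ for job $j$, $(\bar\sigma_i,\infty)$ for ending $i$, and $(\infty,1)$ for the $\mB$-ending. Every sequence has an offline split with loads $(1,0,1)$. For ending $i$, put job $i$ on $\mB$ and the rest on $\mN$. For the $\mB$-ending, put only the ending on $\mB$.

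Take an optimal scheduler. The limit on $\mN$ after ending $i$ gives $e_i(x)\le\bar\sigma_iy'_i$. The limit on $\mB$ after the $\mB$-ending gives $b\ge\sum_j(1-x_j-y_j)+1-y''$. By \eqref{eq:abel},
\begin{equation}\label{eq:weighted}
\sum_jy_j+\sum_id_i\bar\sigma_iy'_i+y''\ge2+\Gamma-b .
\end{equation}
The jobs and endings form a tree rooted at job $1$. Give each vertex $v$ its coefficient in \eqref{eq:weighted} as a weight $w_v>0$. The total weight is
\[
\Pi=n+1+\sum_j\sigma_j\Big(\frac1{\sigma_1}-\frac1{\sigma_{j+1}}\Big)=2+\Gamma+\frac1{\sigma_1}.
\]

We now specify the $\mP$-sizes, which depend only on these weights. Let $\Pi_v$ be the weight of the subtree rooted at $v$. Set $r_v=1$ at the root, and $r_{v'}=r_v(1-w_v/\Pi_v)$ for each child $v'$ of $v$. Give $v$ the $\mP$-size $r_vw_v/\Pi_v$. These sizes sum to $1$ along every path from the root to a leaf, so all the sequences are $0$-admissible.

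Draw a random path by moving from $v$ to its child $v'$ with probability $\Pi_{v'}/(\Pi_v-w_v)$. By induction, the path visits $v$ with probability $\Pi_v/(r_v\Pi)$. The expected load of $\mP$ is therefore the left side of \eqref{eq:weighted} divided by $\Pi$. This expectation is at most $W(0,b)$. \hfill$\square$

\textit{Part (a).} Lemma~\ref{lem:tree} with $n=1$ gives $W(0,b)\ge(2-b)/3$. For the upper bound, use Lemma~\ref{lem:level} with $A=1$ and $\mu=\epsilon\in[8^{-1/2},1/2]$. By Lemma~\ref{lem:H}(i), the loads on $\mN$ and $\mB$ are at most $1+\epsilon$ and $2-\epsilon$. The roles of these two machines can also be exchanged. We obtain bounds with $\ell_\mN+\ell_\mB=3$ whose ratio $\ell_\mB/\ell_\mN$ takes every value $b\in[5/6,6/5]$. Then \eqref{eq:thin} gives $W(0,b)\le1-(1+b)/3$.

For $p>0$, use Lemma~\ref{lem:three} with $\epsilon=\mu=1/2$ and $\gamma=\sqrt p$. We may take $\ell_\mN=\ell_\mB=\frac32+2\sqrt p$ and $\ell_\mP=O(\sqrt p)$. Hence $W(p,1)\le\frac13+O(\sqrt p)$. The lower bound follows from monotonicity in $p$.

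\textit{Part (b).} Let $b$ be the stated capacity. Lemma~\ref{lem:level} with $A=1$, $\epsilon=z/S$ and $\mu=S$ gives the loads $1+z/S$ and $1+S+H(z)$. By \eqref{eq:thin}, $W(0,b)\le z/(S+z)$.

For the lower bound, take $\sigma_i=s_i/S$ in Lemma~\ref{lem:tree}. By \eqref{eq:H},
\begin{equation}\label{eq:Gamma}
2+\Gamma=1+S+H(z)+z/s_1 .
\end{equation}
Thus $2+\Gamma+1/\sigma_1=(1+z/S)(b+1/\sigma_1)$, and the lemma gives $1-W(0,b)\le1/(1+z/S)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eval}(c)}\label{app:law}
Fix $\delta\in(0,1/4]$, and put $z=c_\star e^{-b}$ and $q=W(p,b)$. All $o(1)$ terms refer to $p\to0$ and $b\to\infty$ with $\delta$ fixed. By \eqref{eq:cstar}, $H(z)=b-2+o(1)$.

\textit{Upper bound.} Use Lemma~\ref{lem:three} with $\epsilon=(1+\delta)z$, $\mu=1$ and $\gamma=\delta/2$, or Lemma~\ref{lem:level} if $p=0$. The load of $\mB$ is at most $b+\delta/2-\ln(1+\delta)+o(1)$, which is eventually below $b$. By \eqref{eq:thin},
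\begin{equation}\label{eq:up}
q\le(1+\delta)z+p\ln(1/p)+O(p/\delta).
\end{equation}
In particular, $q\to0$.

\textit{Lower bound.} Fix an optimal scheduler, assume that $p\le\delta^2/2$, and let $\kappa=1-\delta^2$. Call a job sequence \emph{light} if it has an offline split with loads at most $(\kappa,0,1)$ and its $\mP$-sizes sum to at most $1-\delta$. We first show that the term $p\ln(1/p)$ can still be forced after any light sequence. We then force the term $z$ using light sequences only.

\textit{Step 1.} We claim that the loads $X$ of $\mN$ and $Y$ of $\mP$ after any light sequence satisfy
\begin{equation}\label{eq:light}
X+Y\le\kappa+q',\qquad q':=(1+2\delta)q-p\big(\ln(\delta^2/p)-2\big).
\end{equation}
If $p=0$, append the job $(\delta^2,\delta/2,\infty)$. At most a fraction $2q/\delta$ of it goes to $\mP$, so $X\le\kappa+2\delta q$. Together with $Y\le q$, this is \eqref{eq:light}.

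If $p>0$, take the standard sequence with $\sigma_1=p/\delta^2$. Append the jobs $(\delta^2\sigma_j,p,\infty)$, with endings $(\delta^2\bar\sigma_i,\delta/2,\infty)$. The added $\mP$-size is at most $np+\delta/2\le\delta\sqrt p+\delta/2\le\delta$. For ending $i$, put job $i$ on $\mP$ and the other new jobs on $\mN$. This shows that the extended sequences are $p$-admissible.

After ending $i$, the limit on $\mN$ reads $X+\delta^2\big(e_i(x)+1-\bar\sigma_iy'_i\big)\le1$. Since $y'_i\le2q/\delta$, we get $\delta^2e_i(x)\le\kappa-X+2\delta q$. Now \eqref{eq:abel} and $\sum_id_i=\delta^2/p$ give
\[
q\ge Y+p\sum_j(1-x_j)\ge Y+p(1+\Gamma)-(\kappa-X+2\delta q).
\]
The claim follows from \eqref{eq:std}.

\textit{Step 2.} Take a maximizing chain for $H(z)$, and now let $\sigma_i=s_i/S$. By Lemma~\ref{lem:H}(iii) and \eqref{eq:Gamma},
\begin{equation}\label{eq:chain}
\sigma_1=z/S^2=(1+o(1))z,\qquad2+\Gamma-b=1+o(1).
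\end{equation}
Consider the instance with
\[
\text{job $j$: }\big(\kappa\sigma_j,(1-2\delta)\sigma_j,1\big),\qquad
\text{ending $i$: }\big(\kappa\bar\sigma_i,\ \delta+(1-2\delta)\bar\sigma_{i+1},\ \infty\big),\qquad
\text{$\mB$-ending: }(\infty,\delta,1).
\]
The $\mP$-sizes sum to $1-\delta$ along each sequence. With the offline splits from Lemma~\ref{lem:tree}, all the sequences are light.

Let $X$ and $Y$ be the loads of $\mN$ and $\mP$ after ending $i$. Then
\[
e_i(x+y)=\frac X\kappa-1+\sum_{j\le i}\sigma_jy_j+\bar\sigma_iy'_i .
\]
If $\sigma_i\le\delta$, the $\mP$-size of ending $i$ is at least $(1-2\delta)\bar\sigma_i$. The last two terms then sum to at most $Y/(1-2\delta)\le Y/\kappa+4\delta q$. By \eqref{eq:light},
\[
e_i(x+y)\le q'':=q'/\kappa+4\delta q .
\]
If $\sigma_i>\delta$, we bound the last term separately by $y'_i\le q/\delta$, and get $e_i(x+y)\le q''+q/\delta$. The coefficients $d_i$ of these indices sum to at most $1/\delta$.

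After the $\mB$-ending we have $y''\le q/\delta$. The limit on $\mB$ and \eqref{eq:abel} give
\[
b\ge\sum_j(1-x_j-y_j)+1-\frac q\delta\ge2+\Gamma-\frac{q''}{\sigma_1}-\frac{2q}{\delta^2}.
\]
Since $q\to0$, \eqref{eq:chain} implies that $q''\ge(1-o(1))z$. Substituting the definitions of $q''$ and $q'$ yields
\[
(1+6\delta)q\ge p\big(\ln(\delta^2/p)-2\big)+(\kappa-o(1))z .
\]
Because $\delta$ is arbitrary, this bound and \eqref{eq:up} prove \eqref{eq:law}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Write $\Phi=\Phi_{\alpha,C_0}(p,b)$ and $b'=C/(C_0-\alpha)$.

For \eqref{eq:f1}, take the standard sequence with $\sigma_1=e^{-b'-3}$. Use the jobs $(\sigma_j,\sigma_j/2,1)$ and the endings $(\bar\sigma_i,\bar\sigma_i/2,\infty)$, with durations equal to their $\mP$-sizes. These sequences are $0$-admissible. Condition \eqref{eq:embed} holds because $\alpha\le1/10$, $\sigma_j\le1/2$ and $C_0>2\alpha$. The scheduler from Lemma~\ref{lem:embed} satisfies
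\[
e_i(x+y)\le\sum_{j\le i}\sigma_jy_j+\bar\sigma_iy'_i\le2\Phi .
\]
By \eqref{eq:abel} and \eqref{eq:std}, $b'\ge\sum_j(1-x_j-y_j)\ge b'+1-2\Phi/\sigma_1$. Hence $\Phi\ge\sigma_1/2\ge e^{-b'}/41$.

For \eqref{eq:f2}, take the standard sequence with $\sigma_1=p\ln(1/p)$, so that $np\le\sqrt p\le1/8$. Use the jobs $(\sigma_j,p,\infty)$ and the endings $(\bar\sigma_i,1/8,\infty)$, with durations $J_\mP+J_\mN/2$. Along the sequence with ending $i$, the durations sum to at most $np+\frac18+\frac12(1+\sigma_i)\le1$. Putting job $i$ on $\mP$ and the rest on $\mN$ shows that this sequence is $p$-admissible. Condition \eqref{eq:embed} again holds. The scheduler from Lemma~\ref{lem:embed} satisfies $e_i(x)\le\bar\sigma_iy'_i\le8\Phi$, and so
\[
\Phi\ge p\sum_j(1-x_j)\ge p\Big(\ln\frac1p-\ln\ln\frac1p-2\Big)-\frac{8\Phi}{\ln(1/p)} .
\]
If $\Phi\le p\ln(1/p)$, this gives \eqref{eq:f2}. Otherwise \eqref{eq:f2} holds trivially.

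For \eqref{eq:f3}, use Lemma~\ref{lem:three} with $\gamma=\mu=1$ and $\epsilon=e^{3-b}/4\le1/4$, or Lemma~\ref{lem:level} if $p=0$. By Lemma~\ref{lem:H}, $H(\epsilon)\le H(1/4)+\ln(1/(4\epsilon))=b-3$. The load of $\mB$ is thus at most $b$. Theorem~\ref{thm:ach} and \eqref{eq:thin} give
\[
\Phi\le\epsilon+2p+p\ln(1/p)+p(1+\epsilon+2p)\le6e^{-b}+p\big(\ln(1/p)+4\big).
\]
This completes the proof. \hfill$\square$

\end{document}
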